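# Inverting an Unscented Kalman Filter Can Require Quadratically Many Model Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A defender can estimate what an adversary's tracker believes by running an inverse filter. When the tracker is an unscented Kalman filter (UKF) with an $n$-dimensional state, the inverse UKF (IUKF) of Singh, Mishra and Chattopadhyay simulates the tracker at each of its own sigma points. It thus makes order $n^2$ evaluations of the dynamics per step, against $2n+1$ for the tracker. We show that no filter that accesses the dynamics only through evaluations can lower this order in general. We construct a random family of systems, with time-varying cubic dynamics and linear observations, on which both filters return exact conditional means. The IUKF uses at most $5n^2$ evaluations per step. For large $n$, every adaptive randomized inverse filter that evaluates each transition map at most $n^2/50$ times has a mean-squared error, averaged over the family, at least $1/(6\theta^2)$ times that of the IUKF. Here $\theta$ is a noise level that may be exponentially small in $n$. We also treat a family of smooth time-invariant dynamics and families of higher polynomial degree.

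## I. Introduction

In inverse cognition, an adversary tracks a defender and acts on the resulting estimate. The defender knows its own state, observes the actions in noise, and tries to recover that estimate. The inverse Kalman filter solves this problem for linear Gaussian models [2]. For non-linear models, the available methods include the inverse extended Kalman filter [3], the IUKF [1], [4], and inverse cubature, quadrature and particle filters [5], [6]; see also [7].

The derivative-free inverse filters are nested. Each sigma point or particle of the defender passes through a complete step of the adversary's filter, which has sigma points of its own. This squares the linear evaluation count of the UKF [8]. One might hope to merge the two layers, reuse evaluations or sample them at random. To our knowledge, nothing in this literature rules that out. Its benchmark is the recursive Cramér–Rao bound [9], which ignores cost.

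The closest lower bounds come from numerical analysis. Stroud's rank argument bounds the number of nodes in an exact cubature rule [10]. Wimmer, Wu and Zhang bound the number of adaptive queries needed to estimate a trace [11]. Dereziński, Epperly and Meyer show that, for large $n$, solving an $n\times n$ system to constant accuracy without the transpose takes at least $n/2$ matrix-vector products [12, Theorem 1.2]; see also [13]. These results suggest that one forward step costs order $n$ evaluations and that inversion costs order $n$ forward steps. The two bounds cannot simply be multiplied, because the defender need not run whole steps. It can spread its evaluations over all directions, obtain a noisy transpose, and combine that with a few exact steps.

In this paper, we prove that the product is nevertheless the right order on a family where the IUKF is exactly optimal. The lower bound already holds at constant accuracy. It allows adaptive and randomized evaluation points, exact vector-valued answers, and unlimited memory and arithmetic. For small budgets, it is sharp to first order.

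The proof has two parts. A rank argument in the spirit of [10] limits what any set of evaluations reveals. A Hardy inequality then shows that the defender cannot amplify this partial knowledge by adapting its evaluations to the observed action.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, $e_i$ for a standard basis vector, and $\otimes$ for the Kronecker product. An array is *standard Gaussian* if its entries are independent $\mathcal N(0,1)$ variables. Also, $t_+=\max(t,0)$.

## II. System Model

We use the model of [1], allowing the transition map to vary with time:
$$x_k=f_k(x_{k-1})+w_{k-1},\qquad y_k=h(x_k)+v_k,\qquad a_k=g(\hat x_k)+\epsilon_k .$$
The noises are independent, centered and Gaussian, with covariances $Q$, $R$ and $\Sigma_\epsilon$. The adversary computes $\hat x_k\in\mathbb R^n$ from $y_{1:k}$. The defender estimates $\hat x_k$ from $x_{0:k}$ and $a_{1:k}$.

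**Forward UKF:** The sigma points of $(\hat x,\Sigma)$ are $\hat x$ itself, with weight $\kappa/(n+\kappa)$, and $\hat x$ plus or minus each column of a square root of $(n+\kappa)\Sigma$, with weights $1/(2n+2\kappa)$. The time update takes the weighted mean and covariance of their images under $f_k$ and adds $Q$. The measurement update draws new sigma points and applies the Kalman formulas to their images under $h$. One step has the form
$$\hat x_k=\tilde f_k(\hat x_{k-1},\Sigma_{k-1},x_k,v_k).$$

**Inverse UKF:** The IUKF applies a UKF with parameter $\bar\kappa$ to this recursion and the observation $a_k$. Its sigma points are drawn for the augmented vector $(\hat x_{k-1},v_k)$. It replaces $\Sigma_{k-1}$ by a copy $\Sigma^*_{k-1}$, obtained by running the forward covariance recursion at its own estimates. We allow any $\kappa,\bar\kappa\ge0$ and any matrix square roots.

**The family of systems:** Let $n\ge98$ and set
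$$d=\lfloor (n-2)/6\rfloor,\qquad m=d+2,\qquad r=n-3d-2 .$$
Then $d\ge16$, $r\ge3d$ and $rd=n^2/12+O(n)$. Split the state as $x=(p,u,b,c)$, with blocks of sizes $d,r,m,d$. Fix $\theta\in[e^{-d},1]$. For matrices $T_k\in\mathbb R^{m\times r^2d}$, define
$$f_k(x)=\frac1\theta\Big(0,\;0,\;r^{-1/2}\,T_k(u\otimes u\otimes p),\;p\Big),\qquad h(x)=p,\qquad g(x)=b. \tag{1}$$
Take
$$Q=\operatorname{diag}(4\theta^2I_d,\,I_{n-d}),\qquad R=4\theta^2I_d,\qquad \Sigma_\epsilon=\theta^2I_m .$$
Initially, $x_0\sim\mathcal N(0,Q)$, $\hat x_0=0$ and $\Sigma_0=\Sigma_0^*=Q$. The IUKF starts with zero mean and zero covariance. Define $L$ and $A_k$ by
$$Lp=r^{-1/2}\sum_{i=1}^r e_i\otimes e_i\otimes p,\qquad A_k=T_kL. \tag{2}$$

In the *time-varying ensemble*, the $T_k$ are independent and standard Gaussian. In the *time-invariant ensemble*, they all equal one standard Gaussian matrix. They are independent of $x_0$ and the noises. Since $L^TL=I_d$, each $A_k$ is standard Gaussian. All mean-squared errors (MSEs) below include the average over the ensemble.

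**Definition 1 (Evaluation budget).** Consider a measurable, possibly randomized filter that knows the whole model except the matrices $T_j$. Besides using its data, it may evaluate the maps $f_j$ exactly at adaptively chosen points. It has *budget $N$ at time $k$* if it evaluates $f_k$ at most $N$ times before issuing its $k$-th estimate. In the time-varying ensemble, evaluations of the other maps are free. In the time-invariant ensemble, all evaluations since the start count.

**Remark 1.** As in [1], both agents have the model. Here this means that they can run it, which is all that the UKF and IUKF require. Our bounds do not apply to a filter that reads the coefficients of $f_k$ directly.

## III. Complexity Guarantees

We first determine the order of the adversary's cost and then that of the defender's.

**Forward UKF:** Put $\delta_k=v_k/(2\theta)$, which is standard Gaussian.

**Theorem 1 (Linear cost of forward filtering).** *Consider system (1).*

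*(a) For every choice of the $T_j$, the UKF returns the conditional mean of $x_k$ given $y_{1:k}$, using $2n+1$ evaluations of $f_k$. For $k\ge2$,*
$$\hat x_k=\big(p_k/2+\theta\delta_k,\;0,\;A_k\hat c_k,\;\hat c_k\big),\qquad \hat c_k=\frac{p_{k-1}}{2\theta}+\delta_{k-1}. \tag{3}$$

*(b) In either ensemble, the output $\check x_k$ of any forward filter with budget $N$ at time $k\ge2$ satisfies*
$$\mathbb E\|\check x_k-\hat x_k\|^2\ge(1-N/r)\,\mathbb E\|A_k\hat c_k\|^2=2md\,(1-N/r).$$

*Proof.* See Appendix I. ∎

**Inverse UKF:** Without any evaluation, the defender can output $(p_k/2,\,0,\,a_k,\,p_{k-1}/(2\theta))$. By (3), this has MSE $d+\theta^2(2d+2)$. The next theorem shows how evaluations reduce this baseline.

**Theorem 2 (Achievable inverse errors).** *Consider system (1) in either ensemble, and let $k\ge2$.*

*(a) For every realization of the $T_j$, the IUKF returns the conditional mean of $\hat x_k$ given $x_{0:k}$ and $a_{1:k}$. It uses at most $5n^2$ evaluations per step, and its MSE is at most $3\theta^2d$. The same estimate can be computed with $rd$ evaluations.*

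*(b) For each integer $1\le\ell\le r$, an estimate of $\hat x_k$ that uses $\ell d+r$ evaluations has MSE at most*
$$\frac{d}{1+\ell/r}+\theta^2(2d+2).$$

*Proof.* See Appendix I. ∎

Our main result is the converse.

**Theorem 3 (Quadratic cost of inverse filtering).** *There is an absolute constant $c_0$ with the following property. Consider system (1), with $e^{-d}\le\theta\le1$, and an inverse filter with budget $N$ at time $k\ge2$. Assume one of the following.*

**C1.** *The ensemble is time-varying and $\alpha:=N/(rd)\le1/2$.*

**C2.** *The ensemble is time-invariant and $\alpha:=N/(rd)+k/d\le1/2$.*

*Then the filter's MSE on the block $\hat c_k$ alone is at least*
$$d\left(1-\frac{\alpha}{(1-\alpha)^2}\right)-c_0\sqrt d. \tag{4}$$
*In particular, let $n$ exceed an absolute constant and let $N\le n^2/50$. Then the MSE is at least $d/2$ for every $k\ge2$ in the time-varying ensemble, and for $2\le k\le n/500$ in the time-invariant ensemble.*

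*Proof.* See Appendix II. ∎

**Remark 2.** Under the last assumptions of Theorem 3, the filter's MSE is at least $1/(6\theta^2)$ times the IUKF's. By averaging, each such filter also has this error ratio on some fixed system of the family. Cutting the count $5n^2$ by a factor of 250 can therefore cost a factor in accuracy that is exponential in $n$.

**Remark 3.** Under C1, the budget $N=\alpha rd$ removes at most a fraction $\alpha/(1-\alpha)^2$ of the baseline error, and a fraction $\alpha/(1+\alpha)$ is achievable. Both statements hold up to $O(d^{-1/2}+\theta^2)$. Thus (4) has the exact slope at $\alpha=0$.

**Remark 4.** The maps (1) are unbounded and have singular Jacobians, so the sufficient stability conditions of [1] do not apply. Both filters are nonetheless mean-square bounded. Each error has the same law at all times $k\ge2$, with a finite second moment.

## IV. Further Examples

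The following consequences are all analytical.

**Particles and Jacobians:** Take the time-varying ensemble and large $n$. An inverse filter that evaluates $f_k$ only by running one UKF step per particle needs more than $n^2/(100n+50)$ particles to bring its MSE below $d/2$.

The proof of Theorem 3 counts arbitrary products $T_k(\phi\otimes\phi'\otimes\eta)$. The value and the Jacobian of $f_k$ at a point are determined by $d+2r\le2n$ such products. Hence $n/100$ calls that return both still leave an MSE of at least $d/2$.

**Time-invariant dynamics over long horizons:** A fixed polynomial can be tabulated once, so its cost can be spread over many steps. This fails for general smooth dynamics. Take the time-varying ensemble and append a noiseless clock $t$, which starts at $0$ and is known to both agents. Let $\chi$ be smooth and supported in $(-\frac12,\frac12)$, with $\chi(0)=1$. Define
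$$f(t,x)=\Big(t+1,\ \sum_{j\ge1}\chi(t+1-j)f_j(x)\Big). \tag{5}$$
This map is smooth and time-invariant. Every sigma point carries the true clock value. The UKF and IUKF therefore remain exact, and the IUKF has MSE at most $3\theta^2d$ with $O(n^2)$ evaluations per step.

**Corollary 1.** *Let $n$ be sufficiently large and $K\ge1$. Suppose that an inverse filter evaluates (5) at most $Kn^2/360$ times in expectation up to time $K+1$. Then its MSE, averaged over $k=2,\dots,K+1$, is at least $d/2$.*

*Proof.* An evaluation of $f$ needs at most one evaluation of one $f_j$. Let $N_k$ count the evaluations of $f_k$ before the $k$-th estimate, and let $E_k=\{N_k>rd/5\}$. Stop the filter if it is about to exceed this budget, and in that case estimate $\hat c_k$ by $p_{k-1}/(2\theta)$. Theorem 3 for the stopped filter gives
$$\mathrm{MSE}_k+\mathbb E\big[\|\delta_{k-1}\|^2 1_{E_k}\big]\ge\tfrac{11}{16}d-c_0\sqrt d .$$
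The variable $\|\delta_{k-1}\|^2$ has mean $d$ and variance $2d$. With Markov's inequality, this bounds the expectation on the left by
$$d\,\mathbb P(E_k)+\sqrt{2d}\le d\,\frac{5\,\mathbb EN_k}{rd}+\sqrt{2d}.$$
The average of $5\,\mathbb EN_k/(rd)$ over $k$ is at most $1/6+O(1/n)$. Since $11/16-1/6>1/2$, the claim follows. ∎

**Higher polynomial degree:** Fix $\nu\ge1$. Let $\phi(u)$ list the $\rho=\binom{r+\nu-1}{\nu}$ orthonormal Hermite polynomials of total degree $\nu$. In (1) and (2), replace $u\otimes u$ by $\phi(u)\otimes\phi(u)$ and $r$ by $\rho$, and enlarge $T_k$ accordingly. The dynamics now have degree $2\nu+1$. Let the adversary compute the exact conditional mean.

**Corollary 2.** *In the time-varying ensemble of this family, for fixed $\nu$, large $n$ and $k\ge2$, the following hold.*

*(a) The forward conditional mean can be computed with $O(n^\nu)$ evaluations. Budget $\rho/2=\Theta(n^\nu)$ leaves a mean-squared distance of at least $md$ from it.*

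*(b) Inverse MSE at most $3\theta^2d$ is achievable with $O(n^{\nu+1})$ evaluations. Budget $\rho d/4=\Theta(n^{\nu+1})$ leaves an MSE of at least $d/2$.*

*Proof.* Since $\mathbb E[\phi(u)\phi(u)^T]=I_\rho$, formula (3) is unchanged. The proofs of Theorems 1(b) and 3 then apply with $\rho$ in place of $r$.

For the upper bounds, $A_kp$ is the Gaussian mean over $u$ of the third block of $\theta f_k$, a polynomial of degree $2\nu$ in $u$. Only monomials with all exponents even contribute, and each involves at most $\nu$ variables. Their coefficients are found by interpolation on a grid of $(2\nu+1)^\nu$ points in each of the $\binom r\nu$ coordinate subspaces of dimension $\nu$. Repeating this for $p=e_1,\dots,e_d$ gives $A_k$, and hence the inverse conditional mean. Its MSE is bounded as in Theorem 2(a). ∎

## V. Summary

On a family of cubic systems where the UKF and IUKF are both exact, forward filtering costs order $n$ model evaluations and inverse filtering costs order $n^2$. On this family, the IUKF's evaluation count can be improved by a constant factor and no more. For small noise and large $n$, a filter with a sufficiently small quadratic budget gains little over one that never evaluates the dynamics. These are worst-case statements in high dimension, and structured models may admit cheaper inverse filters. We have not determined the exact error curve between the bounds of Theorems 2 and 3.

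## Appendix I: Proofs of Theorems 1 and 2

**Lemma 1.** *Let $P$ be the orthogonal projector onto the span of $N$ vectors $\phi_q\otimes\phi_q'\otimes\eta_q$ in $\mathbb R^r\otimes\mathbb R^r\otimes\mathbb R^d$. Then $\|PL\|_F^2\le N/r$.*

*Proof.* Write $PLe_j=\sum_q t_{qj}\,\phi_q\otimes\phi'_q\otimes\eta_q$. Rearrange the entries of $\sqrt r\,PL$ into the $rd\times rd$ matrix
$$X_{(i,l),(i',j)}=\sqrt r\,[PLe_j]_{i,i',l}=\sqrt r\sum_{q=1}^N(\phi_{q,i}\,\eta_{q,l})(\phi'_{q,i'}\,t_{qj}).$$
It has rank at most $N$. The same rearrangement turns $\sqrt r\,L$ into $I_{rd}$. Since $I-X$ acts as the identity on the kernel of $X$,
$$rd-N\le\|I-X\|_F^2=r\|L-PL\|_F^2=r\big(d-\|PL\|_F^2\big).\qquad∎$$

The next fact is standard in query lower bounds for Gaussian matrices; see, for example, the related conditioning argument in [14].

**Lemma 2.** *Let $X$ be a standard Gaussian matrix. Let $\psi_1,\dots,\psi_t$ be linearly independent vectors, each a measurable function of the preceding products $X\psi_i$. At any outcome, the joint density of the products and the conditional law of $X$ are the same as if the $\psi_i$ had been fixed in advance at their realized values.*

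*Proof.* Use induction on $t$. Given the first $t-1$ products, $\psi_t$ is constant and $X$ has the law that it has under fixed queries. The conditional density of $X\psi_t$, and the law of $X$ given this product, are then also those for fixed queries. ∎

**Proof of Theorem 1.** (a) Call a covariance *admissible* if it has the form $\operatorname{diag}(\Sigma^p,I_r,\Sigma^{bc})$. Consider one UKF step from an admissible covariance and a mean $(\hat p,0,\hat b,\hat c)$.

The sigma points match Gaussian moments up to order three, so the predicted mean is $\theta^{-1}(0,0,A_k\hat p,\hat p)$. The first two blocks of $f_k$ vanish and the weights are nonnegative. The predicted covariance is therefore admissible, with $\Sigma^p=4\theta^2I$. Since $h$ is linear, the gain is $I/2$ on the $p$-block and zero elsewhere. The step returns an admissible covariance and the mean
$$\big((p_k+v_k)/2,\;0,\;A_k\hat p/\theta,\;\hat p/\theta\big). \tag{6}$$
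Induction gives (3).

The vectors $p_j,u_j,v_j$ are all independent, and $y_j=p_j+v_j$. Hence $\mathbb E[p_j\mid y_{1:k}]=y_j/2$ for $1\le j\le k$. Given $y_{1:k}$, the vector $u_{k-1}$ remains standard Gaussian and independent of $p_{k-1}$. Taking conditional means in (1) gives the same estimate.

(b) Condition on $y_{1:k}$ and the filter's random seed, and in the time-varying ensemble also on the other matrices. These are independent of $T_k$. Each evaluation reveals at most one product of the form in Lemma 1, and redundant products can be discarded. By Lemmas 2 and 1, the total conditional variance of $T_kL\hat c_k$ given the answers is
$$m\|(I-P)L\hat c_k\|^2\ge m\|\hat c_k\|^2(1-N/r).$$
Finally, $\mathbb E\|\hat c_k\|^2=2d$. ∎

**Proof of Theorem 2.** (a) By induction, $\Sigma_k^*$ is admissible, and the IUKF's mean and covariance vanish on the $u$-rows. Every square root of that covariance also vanishes on those rows. Thus all of the IUKF's sigma points have zero $u$-block, and $\tilde f_k$ agrees on them with the affine map (6).

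The unscented transform is exact for affine maps, and $g$ is linear. The IUKF is therefore the Kalman filter for (6). The state trajectory is independent of the noises $v$ and $\epsilon$, so this filter returns the conditional mean. It uses at most $(2n+2d+1)(2n+1)\le5n^2$ evaluations. Alternatively, the $rd$ evaluations at $(p,u)=(e_j,e_i)$ determine $A_k$, which suffices by (3).

Among the defender's data, only $a_k$ involves $\delta_{k-1}$, and nothing involves $\delta_k$. The posterior covariance of $\delta_{k-1}$ is $\Pi=(I+A_k^TA_k/\theta^2)^{-1}$. Given $A_k$, the error is
$$\theta^2d+\operatorname{Tr}(A_k\Pi A_k^T)+\operatorname{Tr}\Pi\le2\theta^2d+\theta^2\operatorname{Tr}\big((A_k^TA_k)^{-1}\big).$$
The inverse Wishart mean is $\mathbb E(A_k^TA_k)^{-1}=I/(m-d-1)=I$. This gives the bound $3\theta^2d$.

(b) Use $r$ evaluations to compute $A_kp_{k-1}$, and form
$$a=a_k-A_kp_{k-1}/(2\theta)=A_k\delta_{k-1}+\epsilon_k .$$
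Use $\ell d$ evaluations to compute the matrix $M$ with columns $r^{-1/2}\sum_{i\le\ell}T_k(e_i\otimes e_i\otimes e_j)$. Put $\beta=\ell/r$. The matrices $M$ and $A_k-M$ are independent, with independent centered Gaussian entries of variances $\beta$ and $1-\beta$. Using $\mathbb E\|M^TM\|_F^2=\beta^2md(m+d+1)$, we get
$$\mathbb E\langle\delta_{k-1},M^Ta\rangle=\beta md,\qquad \mathbb E\|M^Ta\|^2=\beta md\big(d+\beta(m+1)+\theta^2\big).$$
The best constant multiple of $M^Ta$ therefore estimates $\delta_{k-1}$ with MSE
$$d-\frac{\beta md}{d+\beta(m+1)+\theta^2}\le\frac d{1+\beta},$$
because $d+\beta+\theta^2\le m$. Estimating the other blocks by $(p_k/2,0,a_k)$ adds $\theta^2(d+m)$. ∎

## Appendix II: Proof of Theorem 3

The main step is a bound for a linear system whose matrix is only partly revealed. Its proof uses the van Trees inequality [15] and the usual vector-field proof of Hardy's inequality. We derive both in the form needed.

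**Lemma 3.** *Let $d\ge16$, $m=d+2$, $\theta\ge e^{-d}$ and $L^TL=I_d$. Let $T$, $\delta\in\mathbb R^d$ and $z\in\mathbb R^m$ be independent and standard Gaussian, and put $A=TL$. A randomized procedure receives $a=A\delta+\theta z$, requests a bounded number of adaptive products $T\psi$, and outputs $\check\delta$. Suppose that the projector $P$ onto the span of its queries always satisfies $\|PL\|_F^2\le B<d-2$. Then*
$$\mathbb E\|\check\delta-\delta\|^2\ge(d-3)(1-\zeta),\qquad \zeta=\frac{m(B+2)+5d^{3/2}}{(d-B-2)^2}.$$

*Proof.* We may fix the random seed and assume that the MSE is finite. By Gram–Schmidt, we may take the queries to be orthonormal. We may also take their number to be fixed. To arrange this, append independent columns to $T$ and zero rows to $L$, and spend unused queries on the new columns. Let $\omega$ denote the record consisting of $a$ and the answers.

*Step 1: Conditional laws.* The matrices
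$$M=TPL,\qquad C=I-L^TPL$$
are functions of $\omega$. They satisfy $0\preceq C\preceq I$ and $\operatorname{Tr}C\ge d-B$. Define
$$\xi=a-M\delta,\qquad s=\theta^2+\delta^TC\delta,\qquad \gamma=\frac{C\delta}s,\qquad Z=\frac{\|\xi\|^2}{s^2}-\frac ms .$$
Note that $\|\gamma\|^2\le1/s$ and $\langle\delta,\gamma\rangle\le1$.

For fixed $\delta$, apply Lemma 2 to the matrix $[T,z]$, with first query $(L\delta,\theta)$ and later queries $(\psi,0)$. When the queries are fixed, the answers $T\psi$ are standard Gaussian. They are independent of $A-M$, whose rows are independent $\mathcal N(0,C)$ vectors. Thus $\xi=(A-M)\delta+\theta z$ has law $\mathcal N(0,sI_m)$ given those answers.

By Lemma 2 and Bayes' rule, the density of $\delta$ given $\omega$ in the adaptive experiment is proportional to
$$\exp\big(-\|\delta\|^2/2-U\big),\qquad U=\frac m2\log s+\frac{\|\xi\|^2}{2s}.$$
Given $(\delta,\omega)$, Gaussian conditioning shows that $A$ has mean $M+\xi\gamma^T$ and row covariance $\Gamma=C-s\gamma\gamma^T$. Likewise, $z$ has mean $\theta\xi/s$ and covariance $(1-\theta^2/s)I$. In particular, $\mathbb E[\|z\|^2\mid\delta,\omega]=m+\theta^2Z$. Hence
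$$\mathbb EZ=0, \tag{7}$$
$$\Lambda:=\mathbb E\big[\|A\|_F^2-md\mid\delta,\omega\big]=\|M+\xi\gamma^T\|_F^2+m\operatorname{Tr}\Gamma-md. \tag{8}$$

*Step 2: Integration by parts.* All derivatives below are taken in $\delta$ with $\omega$ fixed. Put
$$S=-\nabla U=M^T\xi/s+sZ\gamma,\qquad J=\mathbb E\|\delta-S\|^2 .$$
Integration by parts against the conditional density gives
$$\mathbb E\operatorname{div}V=\mathbb E\langle V,\delta-S\rangle$$
for each of the three fields $V$ used next. There are no boundary terms, because $s\ge\theta^2$, the density has Gaussian tails, and the fields and their derivatives grow polynomially. The expectations are finite because $\|M\|_F\le\|T\|_F$.

The field $V=\delta-\check\delta$ and the Cauchy–Schwarz inequality give the van Trees bound
$$\mathbb E\|\check\delta-\delta\|^2\ge d^2/J. \tag{9}$$
The field $V=\delta-S$ gives
$$J=d+\mathbb E\Delta U. \tag{10}$$
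Finally, take $V=\gamma$ and write $\mu=\mathbb E[1/s]$. We have
$$\operatorname{div}\gamma=\frac{\operatorname{Tr}C}{s}-2\|\gamma\|^2\ge\frac{d-B-2}s .$$
Hence $(d-B-2)\mu\le\sqrt{\mu J}$, which is the Hardy inequality
$$\mu\le\frac{J}{(d-B-2)^2}. \tag{11}$$
The same field also gives
$$\mathbb E\langle S,\gamma\rangle=\mathbb E\langle\delta,\gamma\rangle-\mathbb E\operatorname{div}\gamma\le1. \tag{12}$$

*Step 3: Bounding $J$ in terms of $\mu$.* Direct differentiation yields
$$\Delta U=\frac{\|M\|_F^2}s-Z\operatorname{Tr}C+\frac{4\,\xi^TM\gamma}s+\Big(\frac{4\|\xi\|^2}s-2m\Big)\|\gamma\|^2 .$$
Eliminate $\|M\|_F^2$ by (8), and substitute
$$\xi^TM\gamma/s=\langle S,\gamma\rangle-sZ\|\gamma\|^2,\qquad \|\xi\|^2/s=sZ+m .$$
The result is
$$\Delta U=\frac\Lambda s+\frac{m(d-\operatorname{Tr}C)}s-Z\operatorname{Tr}\Gamma+2m\|\gamma\|^2+2\langle S,\gamma\rangle. \tag{13}$$

Let $W=\operatorname{Tr}\Gamma-(d-B-1)$. Since $\operatorname{Tr}\Gamma=\operatorname{Tr}C-s\|\gamma\|^2$, we have $W\ge0$. By (7) and the bound $-Z\le m/s$,
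$$\mathbb E[-Z\operatorname{Tr}\Gamma]=\mathbb E[-ZW]\le\mathbb E[mW/s].$$
Moreover,
$$\frac{m(d-\operatorname{Tr}C)}s+\frac{mW}s+2m\|\gamma\|^2=\frac{m(B+1)}s+m\|\gamma\|^2\le\frac{m(B+2)}s .$$
Together with (10), (12) and (13), this gives
$$J\le d+2+m(B+2)\mu+\mathbb E[\Lambda/s]. \tag{14}$$

To bound the last term, let $Y=\|A\|_F^2-md$. This centered chi-squared variable satisfies $\mathbb Ee^{tY}\le e^{2mdt^2}$ for $0\le t\le1/4$. Take $t=d^{-1/2}$ and $\lambda=5d^{3/2}$. Jensen's inequality and $y_+\le e^{ty}/t$ give
$$\mathbb E(\Lambda-\lambda)_+\le\mathbb E(Y-\lambda)_+\le\sqrt d\,e^{4-3d}.$$
Since $s\ge\theta^2\ge e^{-2d}$,
$$\mathbb E[\Lambda/s]\le\lambda\mu+\sqrt d\,e^{4-d}\le\lambda\mu+1. \tag{15}$$

*Step 4: Conclusion.* Combining (11), (14) and (15) gives $J\le d+3+\zeta J$. If $\zeta\ge1$, the lemma is trivial. Otherwise $J\le(d+3)/(1-\zeta)$. The claim follows from (9), because $d^2/(d+3)\ge d-3$. ∎

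**Proof of Theorem 3.** We turn the inverse filter into a procedure for Lemma 3, with
$$T=T_k,\qquad \delta=\delta_{k-1},\qquad z=\epsilon_k/\theta .$$
The procedure draws $x_0$ and all other noises itself. Under C1, it also draws all other matrices $T_j$. One evaluation of $f_k$ costs one product of the form in Lemma 1. By (2), multiplying $A_k$ by a known vector costs $r$ such products.

Under C1, the procedure needs one product to generate $x_k$. It needs $r$ more to generate
$$a_k=a+A_kp_{k-1}/(2\theta).$$
The earlier states and actions depend only on its own draws. Under C2, it needs $k$ products for $x_1,\dots,x_k$ and $(k-1)r$ for $a_2,\dots,a_k$. The first action is $a_1=\epsilon_1$.

The procedure then runs the filter, answering its evaluations with at most $N$ further products. It subtracts $p_{k-1}/(2\theta)$ from the last block of the filter's output. By (3), its error in estimating $\delta$ equals the filter's error on $\hat c_k$.

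The total number of products is at most $N+r+1$ under C1 and $N+k+(k-1)r$ under C2. In the latter case, $k\le d/2\le r$. Lemma 1 therefore allows $B=\alpha d+2<d-2$ in both cases. Uniformly over $\alpha\le1/2$ and $d\ge16$,
$$\zeta=\frac{(d+2)(\alpha d+4)+5d^{3/2}}{((1-\alpha)d-4)^2}=\frac\alpha{(1-\alpha)^2}+O(d^{-1/2}).$$
Lemma 3 now gives (4).

Under the final assumptions of the theorem, $\alpha\le12/50+6/500+O(1/n)=0.252+O(1/n)$. For large $n$, this gives $\alpha/(1-\alpha)^2\le0.46$, and (4) is at least $d/2$. ∎
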